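# Adaptive Linear Quadratic Control in Hilbert Spaces: Exact Regret Asymptotics and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown linear system with a Hilbert state space, $d$ inputs, quadratic costs and trace-class Gaussian noise. We show that the local minimax regret at a system with compact transition operator is $(2d\mu+o(1))\sqrt T$, where $\mu$ is the value of an explicit $L^1$ extension problem on the unit circle. This identifies the measure of complexity that Perdomo, Simchowitz, Agarwal and Bartlett asked for. A single policy attains the constant at every system, given a stabilizing gain, with no warm start and no condition on eigenvalue decay. The constant is specific to infinite dimensions: adding decoupled coordinates to an $n$-dimensional system can multiply its local minimax regret by a factor arbitrarily close to $\sqrt n$.

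## 1 Introduction

Learning to control an unknown dynamical system is a central problem of reinforcement learning theory, and the linear quadratic regulator (LQR) is its standard test case. In many applications the state is a function, such as a temperature profile, a velocity field or a kernel feature. These systems are naturally posed on a Hilbert space and are driven by finitely many actuators [4].

In finite dimensions, the order of the optimal regret is well understood. Regret $\widetilde O(\sqrt T)$ was obtained by optimism in [1] and by efficient algorithms in [3, 14]. Simchowitz and Foster [18] determined the dependence on the dimensions, and Wang and Janson [19] removed the logarithms from the bound in probability. Ziemann and Sandberg [21] proved local minimax lower bounds in terms of system-theoretic quantities. More recently, Liu [12, 13] classified the possible orders of regret for finite-dimensional structured families. These results do not determine the optimal leading constant.

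Much less is known in infinite dimensions, where the transition operator cannot be estimated uniformly in norm. The closest work is by Perdomo, Simchowitz, Agarwal and Bartlett [15]. They asked whether dimension-free regret is possible and what the right measure of complexity is, and they answered the first question. When the noise covariance has eigenvalues $j^{-\alpha}$, their certainty-equivalent controller has regret $T^{1/2+1/(2\alpha)+o(1)}$ with high probability. It needs a Hilbert–Schmidt transition operator and either a warm start or an alignment condition. Their lower bound has order $\sqrt T$.

We answer the second question exactly. Consider the model
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\tag{1.1}$$
where $x_t$ lies in a real separable Hilbert space $\mathcal X$, $u_t\in\mathbb R^d$, and the $w_t$ are independent $N(0,\Sigma)$ variables. The bounded operator $\Theta=[A\ \ B]$ is unknown. Put $z_t=(x_t,u_t)$ and $W=\operatorname{diag}(Q,R)$. A policy $\pi$ chooses $u_t$ from the history, possibly at random, and its regret is
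$$\operatorname{Reg}_T(\pi,\Theta)=\mathbb E\sum_{t=1}^T\langle z_t,Wz_t\rangle-T\operatorname{Tr}(P\Sigma).$$
Here $P$ solves the Riccati equation, so $\operatorname{Tr}(P\Sigma)$ is the optimal average cost. Let $F$ be the optimal closed-loop operator and $\Gamma$ its stationary covariance. When $\dim\mathcal X=\infty$, we prove that at every system $\Theta^\dagger$ with compact $A^\dagger$ and a known stabilizing gain, the local minimax regret is
$$\big(2d\,\mu(\Theta^\dagger)+o(1)\big)\sqrt T.\tag{1.2}$$
The number $\mu$ is the least $L^1$ norm of a Hilbert–Schmidt-valued function on the circle whose $k$-th Fourier coefficient is $\Sigma^{1/2}PF^{k+1}\Gamma^{1/2}$ for every $k\ge0$.

Our policy never estimates $A$. It measures the response to a shaped probing signal, uses it to compute which actions would have been optimal in hindsight, and regresses those actions on the state. Hindsight-optimal actions appear in [7, 10] and in retrospective cost adaptive control [16]. Estimating the input response and then running a second-order online learner follows [17], and our update is of the type studied in [2, 11]. The choice of probing spectrum is related to optimal experiment design [6, 9].

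The lower bounds of [18, 21] perturb $B$ while keeping the optimal closed loop fixed. We add a second mechanism. An arbitrarily small change of an infinite-dimensional system can store past inputs in nearly noiseless coordinates. The response to every past input then becomes a separate unknown, which optimal play does not reveal.

Section 2 states the main results, and Section 3 compares them with the finite-dimensional case. Section 4 collects basic estimates. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses their scope. Auxiliary proofs are in the Appendix.

## 2 Main Results

We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and we set $(y\otimes x)v=\langle x,v\rangle y$. The standard basis vectors of Euclidean space are $\iota_1,\iota_2,\dots$, and $*$ between sequences is convolution. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Functions of $\omega$ take values in complexified spaces, but all their Fourier coefficients are real.

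### 2.1 Assumptions and the Complexity Functional

**Assumption 1** (Noise and cost). The operators $\Sigma$, $Q$ and $R$ are known. We have $0<\operatorname{Tr}\Sigma<\infty$, and $Q,R\succeq I$ are bounded.

**Assumption 2** (Stabilizing gain). A bounded gain $K_0$ is known for which $F_0=A+BK_0$ has spectral radius less than one.

Let $\mathcal S$ be the set of systems satisfying Assumption 2 for the given $K_0$. For integers $\kappa\ge2$, put
$$\mathcal S_\kappa=\big\{\Theta:\ \|\Theta\|\le\kappa,\ \ \|F_0^j\|\le\kappa(1-1/\kappa)^j\text{ for all }j\ge0\big\}.$$
Every point of $\mathcal S$ has a neighbourhood contained in some $\mathcal S_\kappa$. The next assumption is used only for the lower bound. It covers the Hilbert–Schmidt operators of [15].

**Assumption 3** (Compactness). The space $\mathcal X$ is infinite-dimensional, and the transition operator $A^\dagger$ of $\Theta^\dagger$ is compact.

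We use the following classical fact [20]; see also [15, Section 2]. For $\Theta\in\mathcal S$, there is a unique bounded $P\succeq0$ satisfying
$$P=Q+K^*RK+F^*PF,\quad\text{where}\quad\Psi=R+B^*PB,\quad K=-\Psi^{-1}B^*PA,\quad F=A+BK.\tag{2.1}$$
Moreover, $\langle x,Px\rangle$ is the least total cost of a noiseless trajectory starting at $x$. Comparison with $K_0$ bounds $P$ uniformly on $\mathcal S_\kappa$. Since $F^*PF\preceq P-I$, the powers $F^j$ decay geometrically, uniformly on $\mathcal S_\kappa$.

Define
$$\Gamma=\sum_{j\ge0}F^j\Sigma F^{*j},\qquad m_k=\Sigma^{1/2}PF^{k+1}\Gamma^{1/2}\quad(k\ge0),$$
$$\mu(\Theta)=\inf\Big\{\int\|f(\omega)\|_{\rm HS}:\ \hat f(k)=m_k\text{ for all }k\ge0\Big\}.\tag{2.2}$$
The coefficients of $f$ at negative frequencies are free. The upper bound uses (2.2), and the lower bound uses its dual. The dual form is a vector-valued version of the duality between $L^1$ and $H^\infty$ extremal problems [8, Chapter IV].

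**Proposition 2.1.** *Let $\Theta\in\mathcal S$.*

1. *If $\Phi(\omega)=\sum_{k\ge0}\Phi_ke^{ik\omega}$ satisfies $\|\Phi(\omega)\|_{\rm HS}\le1$ almost everywhere, then $\sum_k\langle\Phi_k,m_k\rangle_{\rm HS}\le\mu(\Theta)$.*
2. *For every $\varepsilon>0$, there are integers $n,J\ge1$, an isometry $O:\mathbb R^n\to\mathcal X$ and operators $\Phi_0,\dots,\Phi_J:\mathbb R^n\to\mathcal X$ such that*
$$\sup_\omega\Big\|\sum_k\Phi_ke^{ik\omega}\Big\|_{\rm HS}\le1,\qquad\sum_k\langle\Phi_k,m_kO\rangle_{\rm HS}\ge\mu(\Theta)-\varepsilon.$$
*The ranges of the $\Phi_k$ lie in a space $\mathcal X_0$ spanned by finitely many eigenvectors of $\Sigma$ with positive eigenvalues.*

### 2.2 Upper Bounds on the Regret

A *design* $\mathfrak d$ consists of an even, strictly positive trigonometric polynomial $p(\omega)=\sum_{|k|\le J}p_ke^{ik\omega}$ and bounded operators $L_{-J},\dots,L_0$ on $\mathcal X$. The polynomial shapes the probing signal, and the operators weight a variance correction. Let $h_k$ be the Fourier coefficients of $1/p$, which decay geometrically.

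Put $H=\lceil\log^2T\rceil$ and $h_k^H=h_k\mathbf 1_{|k|\le H}$. With $\sigma_i$ the eigenvalues of $\Sigma$, let
$$\mathcal N(s)=\sum_i\min\{s\sigma_i,\sqrt{s\sigma_i}\},$$
and let $\Lambda$ minimize $\Lambda+\mathcal N(T/\Lambda)$ over $\Lambda\ge T^{2/5}$. Dominated convergence gives $\mathcal N(s)=o(s)$. Comparing with $\Lambda=\varepsilon\sqrt T$ for each $\varepsilon>0$, we obtain
$$\Lambda+\mathcal N(T/\Lambda)=o(\sqrt T).\tag{2.3}$$

The policy $\pi_T(\mathfrak d)$ has three stages.

*Stage 1 (pilot).* For each $l=1,\dots,d$, run a block of steps indexed by $j=0,\dots,H$, with
$$u=K_0x+T^{1/5}\mathbf 1_{j=0}\,\iota_l.$$
Let $\hat g_j$ be the operator whose $l$-th column is $T^{-1/5}$ times the value of $z$ at step $j$ of block $l$. Form the block matrix $\hat G=(\hat g_{j-i}\mathbf 1_{i\le j})_{0\le j,i\le H}$. Let $(\hat b_j)$ be the first block column of $(\hat G^*W\hat G)^{-1}$, where $W$ acts blockwise. Set $\hat\Psi=\hat b_0^{-1}$ and $\hat c_j=\hat b_j\hat\Psi^{1/2}$, with $\hat c_j=0$ outside $[0,H]$.

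*Stage 2 (probing).* For each $l=1,\dots,d$, run a block indexed by $j=-2H,\dots,3H$, with
$$u=K_0x+T^{1/4}(h^H*\hat c)_j\,\iota_l.$$
Collect the observations at step $j$ as the columns of $z_j^{\rm obs}$, and set
$$\tilde z_j=(\tilde x_j,\tilde u_j)=T^{-1/4}(p*z^{\rm obs})_j,\qquad-J\le j\le H.$$
Define
$$\varphi_j=\hat\Psi^{-1/2}\tilde z_j^*W\quad(0\le j\le H),\qquad\varphi_-=\hat\Psi^{-1/2}\sum_{j=-J}^0\tilde x_j^*L_j,$$
and the closed convex set of gains
$$\mathcal K=\big\{U:\ \|U\|\le H,\ \ \|U\tilde x_j-\tilde u_j\|\le T^{-1/6}\text{ for }1\le j\le H\big\}.$$

*Stage 3 (regression).* Let $t_0$ be the first remaining time. For $t\le t_0$, let $U_t$ be the element of $\mathcal K$ with least Hilbert–Schmidt norm. For $t\ge t_0$, play $u_t=U_{t-H}x_t$. Once $z_{t+H}$ is available, compute
$$y_t=u_t-\sum_{j=0}^H\varphi_jz_{t+j}-\varphi_-x_t,\qquad U_{t+1}=\Pi_t\big(U_t-(U_tx_t-y_t)\otimes V_t^{-1}x_t\big).\tag{2.4}$$
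Here $V_t=\Lambda I+\sum_{s=t_0}^tx_s\otimes x_s$, and $\Pi_t$ is the projection onto $\mathcal K$ in the norm $\|U\|_t=\|UV_t^{1/2}\|_{\rm HS}$.

*Safeguard.* If a required quantity is undefined, or a proposed action has $\|u_t-K_0x_t\|>T$, use $u=K_0x$ from then on.

To state the regret of this policy, set $L_j=0$ outside $[-J,0]$ and define
$$Y_j=\mathbf 1_{j\ge0}(Q+K_0^*RK)F^j+L_j,\qquad M_k=\sum_{j>k}F_0^{*(j-1-k)}Y_j,$$
$$f_{\mathfrak d}(\omega)=\sum_{k\in\mathbb Z}\Sigma^{1/2}M_k\Gamma^{1/2}e^{ik\omega},\qquad v(\mathfrak d,\Theta)=d\int\big(p^{-2}+p^2\|f_{\mathfrak d}\|_{\rm HS}^2\big).\tag{2.5}$$
The first term of $v$ is the cost of probing. The second is the cost of the estimation error that remains.

**Theorem 2.2.** *Under Assumptions 1 and 2, for every design $\mathfrak d$ and every $\kappa$,*
$$\operatorname{Reg}_T(\pi_T(\mathfrak d),\Theta)=\big(v(\mathfrak d,\Theta)+o(1)\big)\sqrt T$$
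*uniformly over $\Theta\in\mathcal S_\kappa$. The same holds uniformly over initial states with $\|x_1\|\le H$.*

**Proposition 2.3.** *Each function $v(\mathfrak d,\cdot)$ is continuous on $\mathcal S$. There is a sequence of designs $\mathfrak d_1,\mathfrak d_2,\dots$ such that $\inf_iv(\mathfrak d_i,\Theta)=2d\mu(\Theta)$ for every $\Theta\in\mathcal S$. It includes all designs with $L_j=0$ and constant rational $p$.*

The design can be selected from data, which gives the first main result.

**Theorem 2.4.** *Under Assumptions 1 and 2, there are policies $\pi_T$, depending only on $T$, $K_0$, $W$ and $\Sigma$, such that for every $\Theta^\dagger\in\mathcal S$,*
$$\lim_{r\to0}\ \limsup_{T\to\infty}\ \sup_{\|\Theta-\Theta^\dagger\|\le r}\frac{\operatorname{Reg}_T(\pi_T,\Theta)}{\sqrt T}\le2d\,\mu(\Theta^\dagger).$$
*For every $\kappa$, the same policies satisfy*
$$\limsup_{T\to\infty}\ \sup_{\Theta\in\mathcal S_\kappa}\frac{\operatorname{Reg}_T(\pi_T,\Theta)}{\sqrt T}\le C_\kappa\,d\,\|\Sigma\|_{\rm HS},$$
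*where $C_\kappa$ depends only on $\kappa$, $\|K_0\|$ and $\|W\|$.*

In particular, the expected regret has order at most $\sqrt T$ for every trace-class $\Sigma$, even when $A$ is not compact.

### 2.3 Minimax Lower Bounds

**Theorem 2.5.** *Under Assumption 1, let $\Theta^\dagger\in\mathcal S$ satisfy Assumption 3. For every sufficiently small $r>0$,*
$$\liminf_{T\to\infty}\ \inf_\pi\ \sup_{\|\Theta-\Theta^\dagger\|\le r}\frac{\operatorname{Reg}_T(\pi,\Theta)}{\sqrt T}\ge2d\,\mu(\Theta^\dagger).$$
*The infimum includes policies that know $\Theta^\dagger$ and $r$. The bound also holds for Hilbert–Schmidt balls around $\Theta^\dagger$.*

Theorems 2.4 and 2.5 together prove (1.2), with the limit $T\to\infty$ taken before $r\to0$.

## 3 Comparison with Finite-Dimensional Systems

Put $\mu_0(\Theta)=\|m_0\|_{\rm HS}$. In finite dimensions with nondegenerate noise, the closed loop is learned quickly during near-optimal play, and only this first coefficient is needed for an upper bound.

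**Proposition 3.1.** *If $\dim\mathcal X<\infty$, $\Sigma\succ0$ and $\Theta^\dagger\in\mathcal S$, then*
$$\lim_{r\to0}\ \limsup_{T\to\infty}\ \inf_\pi\ \sup_{\|\Theta-\Theta^\dagger\|\le r}\frac{\operatorname{Reg}_T(\pi,\Theta)}{\sqrt T}\le2d\,\mu_0(\Theta^\dagger).$$

**Proposition 3.2.** *For every $\Theta\in\mathcal S$ and $k\ge1$,*
$$\mu_0^2+\operatorname{dist}_{\rm HS}(m_k,\mathbb Rm_0)^2\le\mu^2\le\sum_{j\ge0}\|m_j\|_{\rm HS}^2.$$
*For every $n$ and $\varepsilon\in(0,1)$, there is a stable system on $\mathbb R^n$ with $\Sigma\succ0$, $\mu_0=\sqrt n$ and $\mu\ge(1-\varepsilon)n$.*

Now embed a finite-dimensional system in a Hilbert space. Add infinitely many decoupled coordinates on which $A$ and $B$ vanish, with identity cost and independent trace-class noise. The $m_k$ do not change, and Assumption 3 holds.

The local minimax constant therefore moves from at most $2d\mu_0$ to exactly $2d\mu$. The increase is strict whenever some $m_k$ is not a multiple of $m_0$, and the ratio $\mu/\mu_0$ can approach $\sqrt n$. So the constant of an infinite-dimensional system is in general not the limit of the constants of its truncations.

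## 4 Regret Decomposition and Basic Estimates

In Sections 4 and 5 we fix $\kappa$ and a design, and $T$ is large. The constants $C<\infty$ and $\rho<1$ do not depend on $T$, on $\Theta\in\mathcal S_\kappa$, or on the initial state. The notation $\widetilde O$ hides powers of $H$. A quantity is *negligible* if it is $O(T^{-q})$ for every $q$; for example, $\rho^H$ is negligible.

For $z=(x,u)$, let $e=u-Kx$ be the deviation from the optimal action. Expanding (2.1) gives, for all $z,z'$,
$$\langle z,Wz'\rangle+\langle\Theta z,P\Theta z'\rangle=\langle x,Px'\rangle+\langle e,\Psi e'\rangle.\tag{4.1}$$
Summing along (1.1) yields, whenever the expected cost is finite,
$$\mathbb E\sum_{t=s}^{s'}\big(\langle z_t,Wz_t\rangle-\operatorname{Tr}P\Sigma\big)=\mathbb E\sum_{t=s}^{s'}\|\Psi^{1/2}e_t\|^2+\mathbb E\langle x_s,Px_s\rangle-\mathbb E\langle x_{s'+1},Px_{s'+1}\rangle.\tag{4.2}$$
For two square-summable noiseless trajectories, (4.1) yields
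$$\sum_{j\ge0}\langle z_j,Wz_j'\rangle=\langle x_0,Px_0'\rangle+\sum_{j\ge0}\langle e_j,\Psi e_j'\rangle.\tag{4.3}$$

Let $Zx=(x,Kx)$ and $Z_0x=(x,K_0x)$. The responses to a unit input impulse under $K_0$ and under $K$ are
$$g_0u=\zeta_0u=(0,u),\qquad g_j=Z_0F_0^{j-1}B,\qquad\zeta_j=ZF^{j-1}B\quad(j\ge1).$$
By (4.3), for $i\ge0$,
$$\sum_{j\ge i}g_{j-i}^*W\zeta_j=\sum_{j\ge i}\zeta_j^*W\zeta_{j-i}=\Psi\mathbf 1_{i=0},\qquad\sum_{j\ge0}F_0^{*j}Z_0^*WZF^j=P.\tag{4.4}$$
Since $Z_0^*WZ=Q+K_0^*RK$, the last identity gives $M_k=PF^{k+1}$ for $k\ge0$. Thus every $f_{\mathfrak d}$ is feasible in (2.2).

The following four statements are proved in the Appendix. The first removes the boundary term in (4.2). Write $\mathcal E_T=\mathbb E\sum_{t\le T}\|\Psi^{1/2}e_t\|^2$.

**Lemma 4.1.** *Every policy started at $x_1=0$ satisfies $\operatorname{Reg}_T\ge(1-C/H)\,\mathcal E_{T-H}-CH$.*

**Lemma 4.2.** *Near any point of $\mathcal S$, the operators $P,K,F,\Psi,\Gamma$ have bounded first and second derivatives with respect to $\Theta$. The derivative of $K$ in the direction $\Delta$ satisfies*
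$$\Psi\dot K=-\sum_{j\ge0}(\Delta\zeta_j)^*PF^{j+1}-\sum_{j\ge0}(F^jB)^*P\Delta ZF^j.\tag{4.5}$$

Let $\mathcal G$ be the event that $\|w_t\|\le H$ for all $t<t_0$. Its complement has negligible probability.

**Proposition 4.3.** *Suppose $\|x_1\|\le H$. On $\mathcal G$, Stages 1 and 2 finish without the safeguard, their total cost is $(d\int p^{-2}+o(1))\sqrt T$, and $\|x_{t_0}\|=\widetilde O(1)$. Also,*
$$\hat\Psi=\Psi+\widetilde O(T^{-1/5}),\qquad\tilde z_j=\zeta_j\Psi^{-1/2}+\widetilde O(T^{-1/5})\quad(0\le j\le H).\tag{4.6}$$
*The operator $D=\sum_{j=0}^H\varphi_jZF^j+\varphi_-$ satisfies $\|D\|=\widetilde O(T^{-1/4})$ on $\mathcal G$, and*
$$\sqrt T\ \mathbb E\big[\mathbf 1_{\mathcal G}\|\Psi^{1/2}D\Gamma^{1/2}\|_{\rm HS}^2\big]=d\int p^2\|f_{\mathfrak d}\|_{\rm HS}^2+o(1).\tag{4.7}$$

The operator $D$ will be the bias of the labels $y_t$. Put $K^\sharp=K-D$. For the analysis, run Stage 3 on $\mathcal G$ without the safeguard and continue it beyond time $T$. Let $\mathbb E'$ denote expectation conditional on an outcome of the first two stages in $\mathcal G$.

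**Proposition 4.4.** *On $\mathcal G$, we have $K^\sharp\in\mathcal K$ and $\sup_{t\ge t_0}\mathbb E'\|z_t\|^q=\widetilde O(1)$ for each $q\ge1$. If in addition $\max_{t\le T}\|w_t\|\le H$, then $\max_{t_0\le t\le T}\|z_t\|=\widetilde O(1)$.*

## 5 Analysis of Upper Bounds

We first show that Stage 3 learns $K^\sharp$ at cost $o(\sqrt T)$. The bound (2.3) leaves no room for a logarithmic factor, so the delay $H$ must not multiply the main terms. In this section, sums over $t$ run from $t_0$ to $T$.

**Proposition 5.1.** *Uniformly on $\mathcal G$,*
$$\sum_t\mathbb E'\|e_t+Dx_t\|^2=o(\sqrt T),\qquad\mathcal E':=\sum_t\mathbb E'\|e_t\|^2=\widetilde O(\sqrt T).$$

*Proof.* **Step 1: the labels.** We have
$$z_{t+j}=ZF^jx_t+\sum_{i=0}^j\zeta_{j-i}e_{t+i}+\sum_{i=0}^{j-1}ZF^{j-1-i}w_{t+i}.$$
Substituting into (2.4) gives
$$y_t=K^\sharp x_t-\nu_t-r_t,\qquad\nu_t=\sum_{i=0}^{H-1}N_iw_{t+i},\qquad r_t=\sum_{i=0}^Ha_ie_{t+i},$$
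where $N_i=\sum_{j=i+1}^H\varphi_jZF^{j-1-i}$ and $a_i=\sum_{j=i}^H\varphi_j\zeta_{j-i}-I\mathbf 1_{i=0}$.

By (4.6), $\varphi_j=\Psi^{-1}\zeta_j^*W+\widetilde O(T^{-1/5})$. Hence $\|N_i\|\le C\rho^i+\widetilde O(T^{-1/5})$, and (4.4) gives $\|a_i\|=\widetilde O(T^{-1/5})$. Using Proposition 4.4 for the $H$ steps after $T$, we get
$$\sum_i(1+i)\|N_i\|\le C,\qquad\sum_t\mathbb E'\|r_t\|^2=\widetilde O(T^{-2/5})(\mathcal E'+1).\tag{5.1}$$

**Step 2: the potential.** Put $\beta_t=\langle x_t,V_t^{-1}x_t\rangle\in[0,1)$ and $q_t=(1-\beta_t)(U_t-K^\sharp)x_t$. Since $K^\sharp\in\mathcal K$, projection does not increase the distance to $K^\sharp$. Expanding the square gives
$$\|U_{t+1}-K^\sharp\|_t^2\le\|U_t-K^\sharp\|_{t-1}^2-\frac{\|q_t\|^2}{1-\beta_t}-2\langle q_t,\nu_t+r_t\rangle+\beta_t\|\nu_t+r_t\|^2.$$
The initial potential is at most $4\Lambda\|K^\sharp\|_{\rm HS}^2\le C\Lambda$. Let $\mathcal F_t=\sigma(w_s:s<t)$. Then $\beta_t$ is $\mathcal F_t$-measurable, and under $\mathbb E'$ the variable $\nu_t$ is independent of $\mathcal F_t$. Summing, we obtain
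$$\frac12\sum_t\mathbb E'\|q_t\|^2\le C\Lambda+2\sum_t|\mathbb E'\langle q_t,\nu_t\rangle|+C\sum_t\mathbb E'\beta_t+C\sum_t\mathbb E'\|r_t\|^2.\tag{5.2}$$

**Step 3: the correlation between $q_t$ and $\nu_t$.** Fix $t$. Restart the update (2.4) at time $t'=\max\{t-H,t_0\}$ from $U_{t'}$. Keep the same $x_s$ and $V_s$, but use the labels
$$y_s'=K^\sharp x_s-\sum_{i<t-s}N_iw_{s+i},\qquad t'\le s<t.$$
The result $U_t'$ is $\mathcal F_t$-measurable, so $\mathbb E'\langle(1-\beta_t)(U_t'-K^\sharp)x_t,\nu_t\rangle=0$.

Before projection, the two updates at time $s$ differ by
$$(U_s-U_s')V_{s-1}V_s^{-1}+(y_s-y_s')\otimes V_s^{-1}x_s.$$
The $\|\cdot\|_s$ norm of this difference is at most $\|U_s-U_s'\|_{s-1}+\sqrt{\beta_s}\,\|y_s-y_s'\|$, and $\Pi_s$ is nonexpansive. With $\nu_{s,t}=\sum_{i\ge t-s}N_iw_{s+i}$, it follows that
$$\|U_t-U_t'\|_{t-1}\le\sum_{s=t'}^{t-1}\big(\sqrt{\beta_s}\,\|\nu_{s,t}\|+\|r_s\|\big).$$

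We have $\langle x_t,V_{t-1}^{-1}x_t\rangle=\beta_t/(1-\beta_t)$, and $(\nu_t,\nu_{s,t})$ is independent of $\mathcal F_t$. Therefore
$$|\mathbb E'\langle q_t,\nu_t\rangle|\le C\sum_{s=t'}^{t-1}\mathbb E'\sqrt{\beta_s\beta_t}\sum_{i\ge t-s}\|N_i\|+\mathbb E'\Big[\sqrt{\beta_t}\,\|\nu_t\|\sum_{s=t'}^{t-1}\|r_s\|\Big].$$
Apply $2ab\le a^2+b^2$ to both terms and sum over $t$. By (5.1), the total is at most $C\sum_t\mathbb E'\beta_t+H^2\sum_t\mathbb E'\|r_t\|^2$. Hence (5.2) gives
$$\sum_t\mathbb E'\|q_t\|^2\le C\Lambda+C\sum_t\mathbb E'\beta_t+\widetilde O(T^{-2/5})(\mathcal E'+1).\tag{5.3}$$

**Step 4: the sum of the $\beta_t$.** Write $x_t=\chi_t+x_t'$, where $\chi_t=\sum_{s=t_0}^{t-1}F^{t-1-s}w_s$. The covariance of $\chi_t$ is at most $\Gamma$, and Young's inequality gives
$$\sum_t\mathbb E'\|x_t'\|^2\le C\mathcal E'+\widetilde O(1).\tag{5.4}$$
On positive trace-class operators, $X\mapsto\log\det(I+X)$ is monotone, concave, subadditive and at most $\operatorname{Tr}X$. Also, $\sum_t\beta_t\le-\sum_t\log(1-\beta_t)=\log\det(V_T/\Lambda)$. Thus
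$$\sum_t\mathbb E'\beta_t\le\sum_{j\ge0}\log\det\Big(I+\frac{2T}\Lambda F^j\Sigma F^{*j}\Big)+\frac2\Lambda\sum_t\mathbb E'\|x_t'\|^2.$$
The $i$-th eigenvalue of $F^j\Sigma F^{*j}$ is at most $C\rho^{2j}\sigma_i$, and $\log(1+y)\le\min\{y,\sqrt y\}$. So the first sum on the right is at most $C\mathcal N(T/\Lambda)$. By (2.3), (5.3) and (5.4),
$$\sum_t\mathbb E'\|q_t\|^2\le o(\sqrt T)+\widetilde O(T^{-2/5})\,\mathcal E'.\tag{5.5}$$

**Step 5: the delay.** We have
$$e_t+Dx_t=q_t+\beta_t(U_t-K^\sharp)x_t+(U_{t-H}-U_t)x_t.$$
Here $\beta_t\le\|x_t\|^2/\Lambda$. Since $U_s\in\mathcal K$, we also have $\|U_{s+1}-U_s\|\le\|U_sx_s-y_s\|\,\|x_s\|/\Lambda$. By Proposition 4.4, the last two terms contribute $\widetilde O(T/\Lambda^2)=\widetilde O(T^{1/5})$ to the sum of second moments.

Thus the bound (5.5) also holds for $\sum_t\mathbb E'\|e_t+Dx_t\|^2$. Since $\sum_t\mathbb E'\|Dx_t\|^2=\widetilde O(\sqrt T)$ and $\mathcal E'<\infty$, this forces $\mathcal E'=\widetilde O(\sqrt T)$. Substituting back proves the first claim. ∎

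*Proof of Theorem 2.2.* By (5.4) and Proposition 5.1, $\sum_t\mathbb E'\|Dx_t'\|^2=\widetilde O(1)$. Hence $\sum_t\mathbb E'\|e_t+D\chi_t\|^2=o(\sqrt T)$. The covariance of $\chi_t$ converges geometrically to $\Gamma$ in trace norm, and $t_0=O(H)$. The triangle inequality in $L^2$ and (4.7) now give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t\|\Psi^{1/2}e_t\|^2\Big]=\Big(d\int p^2\|f_{\mathfrak d}\|_{\rm HS}^2+o(1)\Big)\sqrt T.$$
The boundary terms of (4.2) for Stage 3 are $\widetilde O(1)$. Adding the cost of the first two stages gives $v(\mathfrak d,\Theta)$.

It remains to restore the safeguard. By Proposition 4.4, it is not triggered when $\max_{t\le T}\|w_t\|\le H$, and this event fails with negligible probability. The safeguarded policy always has $\|u_t-K_0x_t\|\le T$, so its total cost has $L^2$ norm $O(T^3)$. The cost without the safeguard is polynomially bounded in $L^2$ on $\mathcal G$. By Cauchy–Schwarz, the exceptional event contributes a negligible amount to both costs. ∎

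*Proof of Theorem 2.4.* Fix $k\ge2$ and put $n=\lceil\log T\rceil$. Define a policy $\pi_T^k$ as follows. For each $i\le k$, run $\pi_n(\mathfrak d_i)$ a total of $n^6$ times and record the average cost $\bar X_i$ of these runs. Then take the design $\mathfrak d_{\hat\imath}$ with the least average and run its policy over the remaining horizon $T'=T-O(n^7)$. Precede every run, including the last, by $n$ steps of $u=K_0x$.

The following estimates are uniform on $\mathcal S_k$. During selection, $\|u-K_0x\|\le n$. So each short run has cost $O(n^3)$ in $L^2$, and selection has expected cost $O(n^9)=o(\sqrt T)$.

The state at the start of a run is a Gaussian vector of bounded second moment plus a term of norm $O(n\rho^n)$. The initial-state condition of Theorem 2.2 therefore fails with probability $O(n^{-q})$ for a short run, for every $q$. For the last run it fails with negligible probability.

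Center the costs of the short runs by their conditional means. They become martingale differences, whose average has $L^2$ norm $O(1)$. By Theorem 2.2,
$$\mathbb E\Big|\frac{\bar X_i-n\operatorname{Tr}P\Sigma}{\sqrt n}-v(\mathfrak d_i,\Theta)\Big|\to0.$$
Hence $\mathbb E\,v(\mathfrak d_{\hat\imath},\Theta)\le\min_{i\le k}v(\mathfrak d_i,\Theta)+o(1)$. Applying Theorem 2.2 to the last run gives an increasing sequence $T_k\to\infty$ such that
$$\frac{\operatorname{Reg}_T(\pi_T^k,\Theta)}{\sqrt T}\le\min_{i\le k}v(\mathfrak d_i,\Theta)+\frac1k\qquad(T\ge T_k,\ \Theta\in\mathcal S_k).$$
Let $\pi_T=\pi_T^k$ for $T_k\le T<T_{k+1}$. The first assertion follows from Proposition 2.3.

For the second assertion, take $L_j=0$ and a constant rational $p$ with $p^{-2}$ within a factor two of $\|\Sigma\|_{\rm HS}$. With constants depending only on $\kappa$, $\|K_0\|$ and $\|W\|$, we have $\sum_k\|M_k\|^2\le C$ and $\|\Gamma\|_{\rm HS}\le C\|\Sigma\|_{\rm HS}$. Thus
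$$\int\|f_{\mathfrak d}\|_{\rm HS}^2=\sum_k\operatorname{Tr}(\Sigma M_k\Gamma M_k^*)\le C\|\Sigma\|_{\rm HS}^2,$$
and $v(\mathfrak d,\Theta)\le Cd\|\Sigma\|_{\rm HS}$ on $\mathcal S_\kappa$. ∎

## 6 Proof of the Minimax Lower Bound

A dagger marks quantities of $\Theta^\dagger$, and we write $\mu=\mu(\Theta^\dagger)$. Take $r$ small enough that the ball lies in some $\mathcal S_\kappa$ and Lemma 4.2 applies on it.

By Lemma 4.1, it suffices to prove Theorem 2.5 with $\mathcal E_T$ in place of $\operatorname{Reg}_T$, and we may assume $\mu>0$. Fix a sequence of policies, and let $\mathcal E_T^*$ be the supremum of $\mathcal E_T$ over the ball. We need only consider subsequences on which $\mathcal E_T^*\le2d\mu\sqrt T$.

### 6.1 A Family of Systems with Hidden Memory

Fix $0<\varepsilon<\mu/2$, and take $n,J,O,\Phi_k,\mathcal X_0$ from Proposition 2.1(2). Define
$$\Upsilon=\sum_{k=0}^J\Phi_k^*\Sigma^{1/2}P^\dagger(F^\dagger)^{k+1}:\ \mathcal X\to\mathbb R^n.$$
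The trace norm of $\Upsilon(\Gamma^\dagger)^{1/2}$ is at least $\operatorname{Tr}(\Upsilon(\Gamma^\dagger)^{1/2}O)$. Hence
$$\operatorname{Tr}\big[(\Upsilon\Gamma^\dagger\Upsilon^*)^{1/2}\big]\ge\mu-\varepsilon.\tag{6.1}$$

Next fix a small $\delta>0$, and let $T\ge1/\delta$ tend to infinity. In this section $C$ may depend on $\varepsilon$ but not on $\delta$ or $T$, while $C_\delta$ may also depend on $\delta$.

Take an orthonormal eigenbasis of $\Sigma$ that includes a basis of $\mathcal X_0$. Use $J$ disjoint groups of $d+n$ basis vectors outside $\mathcal X_0$ as the rows of maps $S_1,\dots,S_J:\mathcal X\to\mathbb R^{d+n}$. Since $\Theta^\dagger$ and $\Sigma$ are compact, we can choose the vectors so that
$$\|S_k\Theta^\dagger\|\le T^{-1},\qquad\mathbb E\|S_kw_t\|^2\le T^{-2}.$$
For a gain $K'$ with $\|K'-K^\dagger\|\le1$, define the readouts
$$\mathcal R_0(x,u)=\big((\Psi^\dagger)^{1/2}(u-K'x),\ \Upsilon x\big),\qquad\mathcal R_k(x,u)=\delta^{-k}S_kx\quad(1\le k\le J),$$
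and the system
$$\Theta^b=\Big(I-\sum_{k=1}^JS_k^*S_k\Big)\Theta^\dagger+\sum_{k=1}^J\delta^kS_k^*\mathcal R_{k-1}.$$

We have $\|\Theta^b-\Theta^\dagger\|\le C\delta$, and $\Theta^b$ is $C\delta$-Lipschitz in $K'$. By Lemma 4.2, the map $K'\mapsto K(\Theta^b)$ is a contraction of the unit ball around $K^\dagger$ when $\delta$ is small. Let $K'$ be its fixed point. From now on, $K,P,F,\Psi,\Gamma,Z,\zeta_j$ refer to this base system $\Theta^b$, so that $K'=K$.

For $\Omega=[\theta\ \ \eta]$ with $\theta\in\mathbb R^{n\times d}$ and $\eta\in\mathbb R^{n\times n}$, put
$$\Theta_\Omega=\Theta^b+\sum_{k=0}^J\Sigma^{1/2}\Phi_k\Omega\mathcal R_k.$$
The added term has range in $\mathcal X_0$, which every $S_k$ annihilates. Under each $\Theta_\Omega$, therefore, $\mathcal R_kz_{t+1}=\mathcal R_{k-1}z_t+\delta^{-k}S_kw_t$ for $k\ge1$. Write $s_t=\mathcal R_0z_t=(\bar e_t,\Upsilon x_t)$, with $s_t=0$ for $t\le0$. Then
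$$\mathcal R_kz_t=s_{t-k}+\xi_{k,t},\qquad\mathbb E\|\xi_{k,t}\|^2\le C_\delta T^{-2}.\tag{6.2}$$
Thus the state stores the last $J$ values of $s_t$ almost exactly.

Give the entries of $\Omega$ independent centered Gaussian priors. The variance is $(nd/\varepsilon)T^{-1/2}$ for entries of $\theta$ and $T^{-3/4}$ for entries of $\eta$. The event $\mathcal A=\{\|\Omega\|_{\rm HS}\le T^{-1/5}\}$ fails with negligible probability.

On $\mathcal A$, we have $\|\Theta_\Omega-\Theta^\dagger\|\le C\delta\le r$ for large $T$. The rank of $\Theta_\Omega-\Theta^\dagger$ is bounded independently of $\delta$ and $T$, so the same holds in Hilbert–Schmidt norm. Below, probabilities include the prior.

### 6.2 Reduction to a Gaussian Estimation Problem

Define
$$\mathcal L=\sum_{t=1}^T\|\bar e_t+\theta^*\Upsilon x_t\|^2,\qquad\hat\Gamma=\frac1T\sum_{t=1}^T\Upsilon x_t\otimes\Upsilon x_t.$$

**Proposition 6.1.** *For sufficiently small $\delta$,*
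$$\big(\mathbb E[\mathbf 1_{\mathcal A}\mathcal L]\big)^{1/2}\le(1+C\delta)(\mathcal E_T^*)^{1/2}+(C\delta+o(1))\,T^{1/4}.$$
*With probability tending to one, $\operatorname{Tr}(\hat\Gamma^{1/2})\ge\mu-2\varepsilon$ and $\sum_t\|s_t\|^2\le T^2$.*

*Proof.* Let $K_\Omega$, $F_\Omega$, $B_\Omega$ and $\Psi_\Omega$ belong to $\Theta_\Omega$. We claim that on $\mathcal A$,
$$(\Psi^\dagger)^{1/2}(K_\Omega-K)=-\theta^*\Upsilon+X_\Omega,$$
where
$$\|X_\Omega\|\le C_\delta\|\Omega\|,\qquad\|X_\Omega\Gamma^{1/2}\|_{\rm HS}\le C\delta\|\theta\|+C_\delta\big(T^{-1}\|\theta\|+\|\eta\|+\|\Omega\|^2\big).\tag{6.3}$$

By Lemma 4.2, the $\eta$-direction and the Taylor remainder contribute at most $C_\delta(\|\eta\|+\|\Omega\|^2)$. For the $\theta$-direction, apply (4.5) to $\Delta=\sum_k\Sigma^{1/2}\Phi_k[\theta\ \ 0]\mathcal R_k$.

The sequence $\zeta_j$ is a noiseless trajectory of $\Theta^b$ that starts at zero and deviates from $K$ only at $j=0$. So the first $d$ rows of $\mathcal R_k\zeta_j$ equal $(\Psi^\dagger)^{1/2}\mathbf 1_{j=k}$. Hence $\Delta\zeta_j=\Sigma^{1/2}\Phi_j\theta(\Psi^\dagger)^{1/2}$ for $j\le J$, and it vanishes for $j>J$. Since $P,F,\Psi$ are within $C\delta$ of their values at $\Theta^\dagger$, the first sum in (4.5) contributes $-\theta^*\Upsilon$ up to an error $C\delta\|\theta\|$.

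For the second sum, run $\Theta^b$ in stationarity under $K$. Then $\bar e_t=0$, and the recursion leading to (6.2) gives $\|\Delta Z\Gamma^{1/2}\|_{\rm HS}\le C_\delta\|\theta\|/T$. The same bound holds for $\Delta ZF^j\Gamma^{1/2}$ because $F^j\Gamma F^{*j}\preceq\Gamma$. This proves (6.3).

Now write $x_t=\chi_t+x_t'$ with $\chi_t=\sum_{s=1}^{t-1}F^{t-1-s}w_s$, and let $e_t=u_t-K_\Omega x_t$. Then
$$x_{t+1}'=F_\Omega x_t'+(F_\Omega-F)\chi_t+B_\Omega e_t.$$
On $\mathcal A$, it follows that
$$\sum_t\mathbb E\big[\|x_t'\|^2\mid\Omega\big]\le C\mathcal E_T^*+C_\delta T\|\Omega\|^2\le C_\delta T^{3/5}.\tag{6.4}$$
Combining (6.3), (6.4) and the prior variances gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_t\|X_\Omega x_t\|^2\Big]\le C\delta^2\sqrt T+C_\delta T^{1/4}.$$
We have $\bar e_t+\theta^*\Upsilon x_t=(\Psi^\dagger)^{1/2}e_t+X_\Omega x_t$, and $\Psi^\dagger\preceq(1+C\delta)\Psi_\Omega$ on $\mathcal A$. The first assertion follows from the triangle inequality.

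The Gaussian process $\Upsilon\chi_t$ has geometrically decaying covariances. Its empirical covariance is therefore within $O(T^{-1/2})$ of $\Upsilon\Gamma\Upsilon^*$ in $L^2$. By (6.4), $\hat\Gamma-\Upsilon\Gamma\Upsilon^*\to0$ in probability. Since $\|\Gamma-\Gamma^\dagger\|\le C\delta$, the trace bound follows from (6.1). Finally, $\mathbb E[\mathbf 1_{\mathcal A}\sum_t\|s_t\|^2]=O(T)$, and Markov's inequality gives the last claim. ∎

**Proposition 6.2.** *For sufficiently small $\delta$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathbf 1_{\mathcal A}\mathcal L]}{\sqrt T}\ge\frac{2d(\mu-2\varepsilon)}{\sqrt{1+\varepsilon}}-2\varepsilon.$$

*Proof.* Condition on the whole trajectory and the policy's random seed, which we call the data. Whiten the $\mathcal X_0$-component of $x_{t+1}-\Theta^bz_t$ by $\Sigma^{-1/2}$. The result is $\sum_k\Phi_k\Omega\mathcal R_kz_t$ plus standard Gaussian noise. The remaining component is independent noise whose law does not involve $\Omega$. So the posterior of $\Omega$ is Gaussian, with precision form
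$$\mathcal Q(\theta,\eta)=\frac{\varepsilon\sqrt T}{nd}\|\theta\|_{\rm HS}^2+T^{3/4}\|\eta\|_{\rm HS}^2+\sum_{t=1}^T\Big\|\sum_k\Phi_k[\theta\ \ \eta]\mathcal R_kz_t\Big\|^2.$$

Let $\hat\theta$ and $\mathcal C$ be the posterior mean and covariance of $\theta$. Put
$$r_t=\bar e_t+\hat\theta^*\Upsilon x_t,\qquad\mathcal I=\sum_{t=1}^T\|r_t\|^2,$$
with $r_t=0$ outside $[1,T]$. Let $\mathcal M$ be the operator $\theta\mapsto\hat\Gamma\theta$ on $\mathbb R^{n\times d}$. Cauchy–Schwarz gives $\operatorname{Tr}(\mathcal C\mathcal M)\operatorname{Tr}(\mathcal C^{-1})\ge(\operatorname{Tr}\mathcal M^{1/2})^2$, so
$$\mathbb E[\mathcal L\mid\text{data}]=\mathcal I+T\operatorname{Tr}(\mathcal C\mathcal M)\ge\mathcal I+\frac{Td^2\big(\operatorname{Tr}\hat\Gamma^{1/2}\big)^2}{\operatorname{Tr}(\mathcal C^{-1})}.\tag{6.5}$$

The quadratic form of $\mathcal C^{-1}$ is $\min_\eta\mathcal Q(\theta,\eta)$, which is at most $\mathcal Q(\theta,\theta\hat\theta^*)$. For this choice of $\eta$, we have $[\theta\ \ \eta]s_t=\theta r_t$. We bound the trace by summing over the matrix units $\theta=\iota_a\otimes\iota_l$. By Parseval's identity and Proposition 2.1(2),
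$$\sum_{a,l}\sum_{t\in\mathbb Z}\Big\|\sum_k\Phi_k\iota_a\langle r_{t-k},\iota_l\rangle\Big\|^2=\int\Big\|\sum_k\Phi_ke^{ik\omega}\Big\|_{\rm HS}^2\Big\|\sum_tr_te^{it\omega}\Big\|^2\le\mathcal I.$$
Together with (6.2), this yields
$$\operatorname{Tr}(\mathcal C^{-1})\le\varepsilon\sqrt T+nT^{3/4}\|\hat\theta\|_{\rm HS}^2+(1+\varepsilon)\mathcal I+C(1+\|\hat\theta\|^2)\sum_{k,t}\|\xi_{k,t}\|^2.$$
Jensen's inequality gives $\mathbb E\|\hat\theta\|_{\rm HS}^2\le CT^{-1/2}$. Hence, with probability tending to one,
$$\operatorname{Tr}(\mathcal C^{-1})\le y:=(1+\varepsilon)\mathcal I+2\varepsilon\sqrt T.$$

Let $\mathcal B$ be the event that this inequality and the last two conclusions of Proposition 6.1 hold. It is determined by the data, and $\mathbb P(\mathcal B)\to1$. On $\mathcal B$, the right side of (6.5) is at least
$$\frac y{1+\varepsilon}-2\varepsilon\sqrt T+\frac{Td^2(\mu-2\varepsilon)^2}y\ge\Big(\frac{2d(\mu-2\varepsilon)}{\sqrt{1+\varepsilon}}-2\varepsilon\Big)\sqrt T.$$
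Also, $\mathcal L\le(1+\|\theta\|^2)T^2$ on $\mathcal B$, so $\mathbb E[\mathbf 1_{\mathcal B\setminus\mathcal A}\mathcal L]$ is negligible. The result follows from $\mathbb E[\mathbf 1_{\mathcal A}\mathcal L]\ge\mathbb E[\mathbf 1_{\mathcal B}\mathcal L]-\mathbb E[\mathbf 1_{\mathcal B\setminus\mathcal A}\mathcal L]$. ∎

*Proof of Theorem 2.5.* Combine Propositions 6.1 and 6.2. Let $T\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. This gives $\liminf_T\mathcal E_T^*/\sqrt T\ge2d\mu$, and Lemma 4.1 transfers the bound to the regret. ∎

## 7 Conclusion and Discussion

We have determined the local minimax regret of adaptive LQR in Hilbert spaces, including its leading constant. The two sides of the duality in Proposition 2.1 have direct meanings. A nearly optimal extension $f$ in (2.2) gives a probing signal with power spectrum proportional to $\|f(\omega)\|_{\rm HS}$. A nearly optimal $\Phi$ gives the input response that is hardest to detect relative to its effect on the optimal gain.

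The results are asymptotic and concern expected regret at a known horizon. The remainder in Theorem 2.2 depends on the spectral tail of $\Sigma$, and the thresholds $T_k$ in Theorem 2.4 are not explicit. The policy uses a polylogarithmic number of inputs of size about $T^{1/4}$, so it does not address actuator limits. Compactness of $A^\dagger$ enters only through the choice of the maps $S_k$. We have not proved the matching lower bound at noncompact $A^\dagger$.

## Appendix: Proofs of Propositions and Lemmas

### A.1 Proof of Proposition 2.1

For $f$ feasible in (2.2), Fejér approximation gives $\sum_k\langle\Phi_k,m_k\rangle_{\rm HS}=\int\langle\Phi,f\rangle_{\rm HS}\le\int\|f\|_{\rm HS}$. This proves (1).

By Fejér's theorem, $\mu$ is the $L^1$ distance from $\sum_{k\ge0}m_ke^{ik\omega}$ to the trigonometric polynomials with only negative frequencies. The dual of a Hilbert-valued $L^1$ space is the corresponding $L^\infty$ space [5, Chapter IV]. The Hahn–Banach theorem therefore gives a function $\Phi'$ as in (1) with $\sum_k\langle\Phi_k',m_k\rangle_{\rm HS}=\mu$. Averaging $\Phi'(\omega)$ with $\overline{\Phi'(-\omega)}$ makes its coefficients real.

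Replace $\Phi'$ by a Fejér mean of high order. Then multiply it on the left by the projection onto $\mathcal X_0$, and on the right by a finite-rank projection $OO^*$. None of these steps increases the supremum norm. The $m_k$ are summable and have range in $\overline{\operatorname{Ran}\Sigma}$, so the pairing changes by at most $\varepsilon$ when the order and the projections are large enough. Composing the resulting coefficients with $O$ proves (2). ∎

### A.2 Proof of Proposition 2.3

By Parseval's identity, $v(\mathfrak d,\Theta)$ is a constant plus a series of multiples of $\operatorname{Tr}(\Sigma M_k\Gamma M_l^*)$. The series converges locally uniformly, and its terms are continuous by Lemma 4.2. Since $f_{\mathfrak d}$ is feasible in (2.2), we have $v(\mathfrak d,\Theta)\ge2d\int\|f_{\mathfrak d}\|_{\rm HS}\ge2d\mu$.

Conversely, take a nearly optimal $f$ in (2.2) with $\hat f(k)=0$ for $k<-J$. Multiply it on the left and right by the projections onto $\overline{\operatorname{Ran}\Sigma}$ and $\overline{\operatorname{Ran}\Gamma}$. This preserves feasibility and does not increase its norm. Approximating in the two eigenbases, we may then assume that $\hat f(k)=\Sigma^{1/2}M_k'\Gamma^{1/2}$ with $M_k'$ bounded, for $-J\le k<0$.

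Put $M_0'=PF$ and $M_{-J-1}'=0$, and choose
$$L_j=M_{j-1}'-F_0^*M_j'-\mathbf 1_{j=0}(Q+K_0^*RK),\qquad-J\le j\le0.$$
The recursion $M_{j-1}=Y_j+F_0^*M_j$ gives $f_{\mathfrak d}=f$. Let $p$ uniformly approximate the even continuous function $(\|f\|_{\rm HS}+\varepsilon)^{-1/2}$, enlarging $J$ if needed. Then $v(\mathfrak d,\Theta)$ is arbitrarily close to $2d\mu$.

Finally, $v$ is continuous in the coefficients of $p$ and in the Hilbert–Schmidt operators $L_j\Gamma^{1/2}$. So we may take the $p_k$ rational and the $L_j$ finite rational matrices in a fixed orthonormal basis. These designs form a countable set that does not depend on $\Theta$. ∎

### A.3 Proof of Proposition 3.1

Choose $r$ so small that the optimal gains of all systems in the $2r$-ball stabilize all systems in that ball, with common Lyapunov operator $P^\dagger$. Random error terms below are bounded in every $L^q$.

Over $n$ steps, the empirical covariance of a uniformly stable Gaussian autoregression is within $O(n^{-1/2})$ of its stationary value. The empirical cross-moment of the noise and the regressors is also $O(n^{-1/2})$. The stationary covariances used below are uniformly positive definite. Hence least squares, projected onto a bounded convex set containing the truth, has error $O(n^{-1/2})$.

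First use $K^\dagger$ with additive standard Gaussian inputs for $\lceil T^{2/5}\rceil$ steps, and estimate $\Theta$ within the $r$-ball. The optimal gain of this estimate satisfies $K_1=K+O(T^{-1/5})$. Next use $K_1$ for $\lceil T^{4/5}\rceil$ steps, and estimate $A+BK_1$ by $\hat F$ with error $O(T^{-2/5})$. By (4.2), these two phases have regret $O(T^{2/5})$.

Now fix $\alpha>0$. Add to $K_1x$ the impulses $\alpha T^{1/4}(\Psi^\dagger)^{-1/2}\iota_l$ at times $t_1,\dots,t_d$, each followed by $H$ steps of $K_1$. Let $\hat B$ map the $l$-th impulse to $x_{t_l+1}-\hat Fx_{t_l}$. Then
$$\hat B-B=\alpha^{-1}T^{-1/4}[w_{t_1}\cdots w_{t_d}](\Psi^\dagger)^{1/2}+O(T^{-2/5}).$$
The estimate $\hat\Theta=[\hat F-\hat BK_1\ \ \hat B]$ satisfies $\hat\Theta-\Theta=(\hat B-B)[-K\ \ I]+O(T^{-2/5})$.

Commit to $K(\hat\Theta)$, or to $K^\dagger$ on the event of negligible probability that $\hat\Theta$ leaves the $2r$-ball. By (4.5), the error in the gain is $-\Psi^{-1}(\hat B-B)^*PF+O(T^{-2/5})$. Therefore (4.2) gives total regret
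$$(1+O(r))\,d\,\big(\alpha^2+\alpha^{-2}\mu_0(\Theta)^2\big)\sqrt T+o(\sqrt T).$$
Let $r\to0$ and optimize over $\alpha$. ∎

### A.4 Proof of Proposition 3.2

The upper bound follows by taking $\hat f(k)=0$ for $k<0$ and bounding the $L^1$ norm by the $L^2$ norm.

If $m_0=0$, then all $m_k$ vanish, because $F^k\Gamma F^{*k}\preceq\Gamma$. Otherwise, let $X$ be the normalized component of $m_k$ orthogonal to $m_0$, or zero if that component vanishes. Apply Proposition 2.1(1) to
$$\Phi(\omega)=\cos\alpha\,\frac{m_0}{\mu_0}+\sin\alpha\,Xe^{ik\omega},$$
and optimize over $\alpha$. This gives the lower bound.

For the example, take $B=0$, $Q=I$ and $A=\operatorname{diag}(a_1,\dots,a_n)$ with $0<a_i<1$. Let $\Sigma$ be diagonal with entries $(1-a_i^2)^{3/2}/a_i$. Then $m_k=\operatorname{diag}(a_i^k)$, so $\mu_0=\sqrt n$.

Fix $\eta>0$ and put $\omega_0=\pi$. Successively choose $a_i$ close to one and then $\omega_i$ close to zero, so that the Poisson measure at $a_i$ gives mass at least $1-\eta$ to $E_i=\{\omega_i<|\omega|\le\omega_{i-1}\}$. Let $\phi_i$ be the outer function with $\phi_i(0)>0$ and
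$$|\phi_i|^2=(1-\varepsilon)\mathbf 1_{E_i}+\varepsilon/n$$
on the circle. Its coefficients are real, and $\Phi=\operatorname{diag}(\phi_i)$ satisfies $\|\Phi\|_{\rm HS}\le1$. By Proposition 2.1(1) and the Poisson formula for $\log|\phi_i|$,
$$\mu\ge\sum_i\phi_i(a_i)\ge n(1-\varepsilon)^{1/2}(\varepsilon/n)^{\eta/2}.$$
Taking $\eta$ small completes the proof. ∎

### A.5 Proof of Lemma 4.1

Assume that the expected cost is finite. Put $N=T-H$ and $b=\mathbb E\langle x_{N+1},Px_{N+1}\rangle$, and let $a$ be the expected cost of the last $H$ steps. For $1\le j<H$, (4.2) gives $a\ge b-\|P\|\,\mathbb E\|x_{N+j+1}\|^2$. Averaging over $j$ and using $Q\succeq I$, we get $a\ge b-\|P\|a/(H-1)$. Hence $a\ge(1-C/H)b$.

By (4.2) again, $\operatorname{Reg}_T=\mathcal E_N-b+a-H\operatorname{Tr}P\Sigma$. Since $x_{N+1}=\sum_{s\le N}F^{N-s}(Be_s+w_s)$, we have $b\le C(1+\mathcal E_N)$. The claim follows. ∎

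### A.6 Proof of Lemma 4.2

Equation (2.1) is smooth in $(\Theta,P)$. Its linearization in $P$ is $X\mapsto X-F^*XF$, which is invertible. The implicit function theorem gives a smooth self-adjoint solution nearby. Its closed loop is stable, so the solution is nonnegative and equals $P$ by uniqueness. The same theorem applies to $\Gamma=F\Gamma F^*+\Sigma$.

Write $\Delta=[\dot A\ \ \dot B]$. Differentiating (2.1) and the identity $RK+B^*PF=0$ gives
$$\dot P=F^*\dot PF+(\Delta Z)^*PF+F^*P\Delta Z,\qquad\Psi\dot K=-\dot B^*PF-B^*\dot PF-B^*P\Delta Z.$$
Solve the first equation as a series and substitute it into the second to obtain (4.5). ∎

### A.7 Proof of Proposition 4.3

During the first two stages, the state is the sum of $F_0^{t-1}x_1$, the response to the injected inputs, and the noise response $\xi_t=\sum_{s=1}^{t-1}F_0^{t-1-s}w_s$. On $\mathcal G$, we have $\|\xi_t\|\le CH$. Every block ends with $H$ steps without injection, so its inputs have negligible effect afterwards.

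*The pilot.* We have $\hat g_j=g_j+\widetilde O(T^{-1/5})$. Define $G$ from $g$ as $\hat G$ was defined from $\hat g$. Then $\|G\|\le C$, and $G$ is uniformly bounded below because $[-K_0\ \ I]g_j=I\mathbf 1_{j=0}$.

Put $c_j=[-K_0\ \ I]\zeta_j$, so that $c_0=I$ and $\zeta=g*c$. By (4.4), $G^*WG$ maps $(c_j)_{j\le H}$ to $(\Psi,0,\dots,0)$ up to a negligible error. Hence $\hat b_j=c_j\Psi^{-1}+\widetilde O(T^{-1/5})$. This proves the estimate for $\hat\Psi$. It also shows that the noiseless trajectory $z^\circ=g*\hat c$ satisfies
$$\sum_{j\ge0}\|z_j^\circ-\zeta_j\Psi^{-1/2}\|=\widetilde O(T^{-1/5}).$$
All injected inputs are $\widetilde O(T^{1/4})$, so the safeguard is not triggered, and $\|x_{t_0}\|=\widetilde O(1)$.

*The cost.* Stage 1 costs $\widetilde O(T^{2/5})$. In block $l$ of Stage 2, the observation at step $j$ is
$$T^{1/4}(h^H*\zeta)_j\Psi^{-1/2}\iota_l+\widetilde O(T^{1/20}).$$
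By (4.3), the block costs $(\sum_kh_k^2+o(1))\sqrt T=(\int p^{-2}+o(1))\sqrt T$.

*The bias.* The sequence $p*h^H$ differs negligibly from the unit impulse. Let $t_l$ be the time with index $0$ in block $l$ of Stage 2, and let $\tilde\xi_j$ have columns $\sum_kp_k\xi_{t_l+j-k}$. Up to negligible errors,
$$\tilde z_j=z_j^\circ+T^{-1/4}Z_0\tilde\xi_j,$$
where $z_j^\circ=0$ for $j<0$. This proves (4.6).

The state component of $z_j^\circ$ vanishes for $j\le0$, and (4.3) gives $\sum_{j\ge0}z_j^{\circ*}WZF^j=0$. So the pilot error makes no contribution to $D$ beyond a negligible tail. Up to a negligible error,
$$D=T^{-1/4}\hat\Psi^{-1/2}\,\Xi,\qquad\Xi=\sum_{j=-J}^H\tilde\xi_j^*Y_j.$$
In particular, $\|D\|=\widetilde O(T^{-1/4})$ on $\mathcal G$.

The operator $\Xi$ is Gaussian. Up to tails that are negligible in $L^2$, we have $\Xi^*\iota_l=\sum_{s\ge1-t_l}(p*M)_s^*\,w_{t_l+s}$. Parseval's identity gives
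$$\mathbb E\|\Xi\Gamma^{1/2}\|_{\rm HS}^2=d\sum_{s\in\mathbb Z}\|\Sigma^{1/2}(p*M)_s\Gamma^{1/2}\|_{\rm HS}^2+o(1)=d\int p^2\|f_{\mathfrak d}\|_{\rm HS}^2+o(1).$$
Restricting to $\mathcal G$ changes this negligibly, and $\Psi^{1/2}\hat\Psi^{-1/2}=I+o(1)$ on $\mathcal G$. This proves (4.7). ∎

### A.8 Proof of Proposition 4.4

For $j\ge1$ and any gain $U$, we have $[U\ \ {-I}]\zeta_j=(U-K)F^{j-1}B$. By (4.6), $\|K^\sharp\tilde x_j-\tilde u_j\|=\widetilde O(T^{-1/5})$ for $1\le j\le H$, so $K^\sharp\in\mathcal K$.

Conversely, every $U\in\mathcal K$ satisfies $\|(U-K)F^{j-1}B\|\le\alpha_j$, where $\alpha_j=CT^{-1/6}$ for $j\le H$ and $\alpha_j=CH\rho^j$ for $j>H$. For large $T$, $\sum_j\alpha_j\le1/2$.

Write
$$x_t=\bar x_t+\sum_{s=t_0}^{t-1}F^{t-1-s}Be_s,\qquad\bar x_t=F^{t-t_0}x_{t_0}+\sum_{s=t_0}^{t-1}F^{t-1-s}w_s.$$
Since $e_t=(U_{t-H}-K)x_t$,
$$\|e_t\|\le2H\|\bar x_t\|+\sum_{j=1}^{t-t_0}\alpha_j\|e_{t-j}\|.$$
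Induction gives $\max_{s\le t}\|e_s\|\le4H\max_{s\le t}\|\bar x_s\|$, where $s$ starts at $t_0$. The same inequality holds with $L^q$ norms in place of pathwise norms. Both assertions follow. ∎
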